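# A Short Proof of the Error Bound for the Clipped Estimator of the Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Dytso, Fauß, Poor, and Feng bounded the error of a clipped estimator of the Fisher information in terms of the errors made in estimating the density and its derivative. Their proof passes through two auxiliary estimators and five comparison inequalities. This paper obtains the bound from one algebraic identity, under the same assumptions and with smaller constants. The identity also yields their bound for the Bhattacharya estimator. An auxiliary inequality attached to their theorem is shown to fail as printed and is replaced by a sharp version. Finally, convergence rates are derived for observations in Gaussian noise.

**Index Terms.** Fisher information, clipped estimator, kernel estimation, MMSE.

## I. Introduction

Let $Y_1,\dots,Y_n$ be independent samples from an unknown differentiable probability density $f$. The quantity to be estimated is the Fisher information

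$$I(f)=\int_{\mathbb R}\frac{(f'(t))^2}{f(t)}\,dt, \tag{1}$$

which is assumed to be finite.

Bhattacharya [1] substituted kernel estimates of $f$ and $f'$ into (1), and Dmitriev and Tarasenko [2] revised his analysis. The resulting guarantees deteriorate where $f$ is small. To avoid this, Cao *et al.* [3] clipped the estimated score at a known envelope of the true score. Their main result, [3, Theorem 4], bounds the error without any lower bound on $f$. A journal version appeared as [4]; all numbering and comparisons below refer to [3].

Truncated score estimates are also a classical tool in adaptive estimation [5]. More recently, Gupta, Lee, and Price [6] used a clipped kernel score to estimate the Fisher information of a Gaussian-smoothed density, and Kotekal [7] found minimax rates for that functional. In [6] and [7], the samples are observed before smoothing, so the problem differs from the one considered here.

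The closest earlier argument is the one in [3, Appendices D and E]. It constructs one auxiliary estimator by soft thresholding and another from two implicitly chosen correction functions. It then proves five inequalities involving them. The proof given here compares the true and estimated integrands directly. Besides one identity, it uses only the fact that clipping cannot push the magnitude of the estimated score below that of the true score.

The paper is organized as follows:

- *Section II* recalls the two estimators and the bound to be proved;
- *Section III* states the identity and applies it to the Bhattacharya estimator;
- *Section IV* contains the main result, Theorem 2. Its proof, in Appendix B, uses no other theorem or lemma;
- *Section V* derives rates in Gaussian noise;
- *Section VI* gives two examples on the sharpness of the constants; and
- *Section VII* offers closing remarks.

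*Notation.* The score is $\rho=f'/f$. At a zero of $f$ the derivative also vanishes, and we set $\rho=0$ there. The truncation level, written $k_n$ in [3], is denoted by $k>0$. All functions are measurable, and logarithms are natural.

## II. The Estimators and the Available Bound

Let $f_n$ and $f_n'$ be estimates of $f$ and $f'$ such that

$$\sup_{|t|\le k}|f_n(t)-f(t)|\le\epsilon_0,\qquad \sup_{|t|\le k}|f_n'(t)-f'(t)|\le\epsilon_1. \tag{2}$$

Nothing else is assumed about them before Section V. In particular, $f_n$ may take negative values, and $f_n'$ need not be its derivative. Put $\rho_n=f_n'/f_n$, with $|\rho_n|=\infty$ where $f_n=0$. Given a function $\overline\rho$ with $|\rho|\le|\overline\rho|$, the Bhattacharya estimator and the clipped estimator are

$$I_n=\int_{-k}^k\frac{(f_n')^2}{f_n}\,dt,\qquad I_n^{\rm c}=\int_{-k}^k\min\{|\rho_n|,|\overline\rho|\}\,|f_n'|\,dt.$$

Their errors are expressed through

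$$\Phi^m=\int_{-k}^k|\rho|^m\,dt,\qquad \Phi^m_{\max}=\int_{-k}^k|\overline\rho|^m\,dt,$$

$$\rho_{\max}=\sup_{|t|\le k}|\rho(t)|,\qquad c(k)=\int_{|t|\ge k}\frac{(f')^2}{f}\,dt.$$

The error bound of [3, Theorem 4] states that, under (2),

$$\begin{aligned}|I(f)-I_n^{\rm c}|&\le\max\big\{4\epsilon_1\Phi^1+2\epsilon_0\Phi^2+c(k),\ 3\epsilon_1\Phi^1_{\max}+\epsilon_0\Phi^2_{\max}\big\}\\&\le4\epsilon_1\Phi^1_{\max}+2\epsilon_0\Phi^2_{\max}+c(k).\end{aligned} \tag{3}$$

That theorem also contains an auxiliary estimate of $\Phi^m$, which is discussed in Remark 1.

## III. The Bhattacharya Estimator

### A. The Pointwise Error

For a fixed $t\in[-k,k]$, write

$$p=f(t),\quad q=|f_n(t)|,\quad x=|f'(t)|,\quad y=|f_n'(t)|,\quad r=|\rho(t)|. \tag{4}$$

Then $x=pr$, and (2) gives $|p-q|\le\epsilon_0$ and $|x-y|\le\epsilon_1$. The integrand of $I(f)$ is $xr$. It will be compared with $ys$, where $s$ is an estimate of $r$. For every real $s$,

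$$\boxed{\,ys-xr=(y-x)(r+s)+r(ps-y)\,} \tag{5}$$

as one sees by expanding the right side and using $rps=xs$. When $s=y/q$, this is an elementary formula for $y^2/q-x^2/p$, related to the splitting in [3, Appendix B]. The form (5) has the advantage of remaining valid after $s$ is clipped.

### B. Analysis of the Estimator

**Theorem 1.** *Assume (2). If $1/f\le\phi$ on $[-k,k]$ for a constant $\phi$ with $\epsilon_0\phi<1$, then*

$$|I(f)-I_n|\le\frac{2\epsilon_1\Phi^1+2k\epsilon_1^2\phi+\epsilon_0\Phi^2}{1-\epsilon_0\phi}+c(k). \tag{6}$$

*Proof:* See Appendix A.

Substituting $\Phi^1\le2k\rho_{\max}$ and $\Phi^2\le\phi I(f)$ into (6) gives exactly the bound of [3, Theorem 2].

## IV. The Clipped Estimator

With clipping, the identity gives a bound that is free of $\phi$.

**Theorem 2.** *Assume (2) and $|\rho|\le|\overline\rho|$ on $[-k,k]$. Then*

$$I_n^{\rm c}-I(f)\le\epsilon_1\big(\Phi^1+\Phi^1_{\max}\big)+\epsilon_0\int_{-k}^k|\rho\,\overline\rho|\,dt, \tag{7}$$

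$$I(f)-I_n^{\rm c}\le2\epsilon_1\Phi^1+\epsilon_0\Phi^2+c(k). \tag{8}$$

*In particular, (3) holds. If, moreover, $0<1/\phi\le f\le f_0$ on $[-k,k]$ and $f'$ has $d_f<\infty$ zeros there, then for $m\ge1$,*

$$\Phi^m\le\min\big\{(1+d_f)\,\rho_{\max}^{m-1}\log(f_0\phi),\ \Phi^m_{\max}\big\}. \tag{9}$$

*Proof:* See Appendix B.

Together, (7) and (8) give

$$|I(f)-I_n^{\rm c}|\le2\epsilon_1\Phi^1_{\max}+\epsilon_0\Phi^2_{\max}+c(k),$$

so the coefficients of $\epsilon_0$ and $\epsilon_1$ in the last line of (3) are halved.

**Remark 1.** In [3, Theorem 4], the first entry of the minimum in (9) is printed as

$$(2+d_f)\,\overline\rho^{\,m-1}(k)\,\psi,\qquad \psi=\max\{\log f_0,\log\phi\}. \tag{10}$$

This is not an upper bound on $\Phi^m$ in general, even for $m=1$; see Section VI-B. Suppose that $\overline\rho(k)\ge\rho_{\max}$, as in the choice suggested in [3]. Since $\log(f_0\phi)\le2\psi$, inequality (9) shows that (10) becomes valid when $2+d_f$ is replaced by $2+2d_f$. If also $f\le1$, as is always the case in Section V, then $f_0$ can be replaced by $1$ in (9), and (10) is valid as printed. The error bound (3) is unaffected by this correction.

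## V. Estimation of the Fisher Information in Gaussian Noise

Let $f$ be the density of $Y=\sqrt{\mathrm{snr}}\,X+Z$, where $Z$ is standard Gaussian and independent of $X$. Assume that $\sigma^2=\mathrm{snr}\,\mathbb E[X^2]$ is finite. With $K$ the standard Gaussian density and bandwidths $a_0,a_1>0$, take

$$f_n^{(j)}(t)=\frac1{na_j^{j+1}}\sum_{i=1}^nK^{(j)}\Big(\frac{t-Y_i}{a_j}\Big),\qquad j=0,1.$$

The next lemma supplies the inputs to Theorems 1 and 2.

**Lemma 1.** *For all $t\in\mathbb R$ and $k>0$,*

$$|\rho(t)|\le\sigma+|t|,\qquad \frac1{f(t)}\le\sqrt{2\pi}\,e^{t^2+\sigma^2},\qquad c(k)\le\frac{\sigma^2+3}{k^2}. \tag{11}$$

*If $\mathbb E[e^{\lambda X}]\le e^{\alpha^2\lambda^2/2}$ for all real $\lambda$, then also*

$$c(k)\le\sqrt6\,\exp\Big(-\frac{k^2}{4(1+\alpha^2\mathrm{snr})}\Big). \tag{12}$$

*With or without this condition, (2) holds for $\epsilon_0=a_0$ and $\epsilon_1=a_1$ with probability at least*

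$$1-2e^{-2na_0^4}-2e^{-0.99\,na_1^6}. \tag{13}$$

*Proof:* See Appendix C.

**Theorem 3.** *Let $k\ge\sigma$ and $|\rho(t)|\le|\overline\rho(t)|\le\sqrt3\,\sigma+3|t|$. With probability at least (13),*

$$|I(f)-I_n^{\rm c}|\le11a_0k^3+10a_1k^2+c(k). \tag{14}$$

*If $a_0=a_1=a$ and $a\sqrt{2\pi}\,e^{k^2+\sigma^2}\le\frac12$, then on the same event,*

$$|I(f)-I_n|\le a(10k^3+12k^2+2k)+c(k). \tag{15}$$

*Proof:* See Appendix D.

The admissible envelopes include $\sigma+|t|$ and, for centered $X$, the score bound used in [3]. For $0<u<1/24$, the choice $k=n^u$, $a_0=n^{-5u}$, $a_1=n^{-4u}$ gives an error of order $n^{-2u}$ in (14). Thus every exponent below $1/12$ is reached, whereas the second-moment bound stated in [3, Theorem 6] reaches those below $1/18$. For $0<u<w<1/6$, the choice $k=\sqrt{u\log n}$, $a=n^{-w}$ gives an error of order $1/\log n$ in (15).

These bounds transfer to the minimum mean squared error (MMSE) as in [3]. Brown's identity [8] reads $I(f)=1-\mathrm{snr}\,\mathbb E[(X-\mathbb E[X|Y])^2]$. Hence the MMSE estimators $(1-I_n^{\rm c})/\mathrm{snr}$ and $(1-I_n)/\mathrm{snr}$ obey (14) and (15), respectively, with the right sides divided by $\mathrm{snr}$.

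## VI. Examples

### A. The Constants in the Error Bound

Let $f=K$ and $\overline\rho=\rho$, fix $k$, and use the notation (4). If $f_n=f+\epsilon_0$ and $f_n'=f'$, then as $\epsilon_0\to0$,

$$I(f)-I_n^{\rm c}-c(k)=\epsilon_0\int_{-k}^k\frac{p\,r^2}{p+\epsilon_0}\,dt\sim\epsilon_0\Phi^2.$$

If instead $f_n=f$ and $f_n'=\operatorname{sign}(f')\max\{|f'|-\epsilon_1,0\}$, then as $\epsilon_1\to0$,

$$I(f)-I_n^{\rm c}-c(k)=\int_{-k}^k\frac{x^2-\max\{x-\epsilon_1,0\}^2}{p}\,dt\sim2\epsilon_1\Phi^1.$$

Both limits follow by dominated convergence. Therefore, under (2) alone, neither of the coefficients of $\epsilon_0$ and $\epsilon_1$ in (8) can be reduced.

### B. The Auxiliary Inequality

Consider the Gaussian density $f(t)=\exp(1-\pi e^2t^2)$, and let $k^2=2/(\pi e^2)$. On $[-k,k]$, the function $\log f$ rises from $-1$ to $1$ and returns to $-1$, so $\Phi^1=4$. Here $d_f=1$, and we may take $f_0=\phi=e$. For $m=1$, expression (10) equals $3$ and so fails to bound $\Phi^1$, while (9) holds with equality.

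## VII. Conclusion

The error bound of Cao *et al.* for the clipped estimator follows by integrating a pointwise consequence of (5). No auxiliary estimator is needed, and the resulting constants for underestimation are optimal under (2). The same identity covers the Bhattacharya estimator, where a lower bound on the density takes over the task of controlling the estimated score.

## Appendix A: A Proof of Theorem 1

Use the notation (4). Since $p\ge1/\phi>\epsilon_0$, we have $f_n(t)=q>0$ and

$$s:=\frac yq\le\frac{x+\epsilon_1}{p-\epsilon_0}\le\frac{r+\epsilon_1\phi}{1-\epsilon_0\phi}.$$

As $ps-y=(p-q)s$, identity (5) gives

$$|ys-xr|\le\epsilon_1r+(\epsilon_1+\epsilon_0r)s\le\frac{2\epsilon_1r+\epsilon_1^2\phi+\epsilon_0r^2}{1-\epsilon_0\phi}.$$

Integrating over $[-k,k]$ and adding $c(k)$ proves (6). ∎

## Appendix B: A Proof of Theorem 2

Use the notation (4), and let $s=\min\{|\rho_n(t)|,|\overline\rho(t)|\}$. Then

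$$I_n^{\rm c}-I(f)=\int_{-k}^k(ys-xr)\,dt-c(k).$$

Since $y\ge qs$, we have $ps-y\le(p-q)s\le\epsilon_0s$. Hence (5) gives

$$ys-xr\le\epsilon_1(r+s)+\epsilon_0rs.$$

Using $s\le|\overline\rho(t)|$ and integrating proves (7).

For the other direction, if $s\ge r$, then $xr-ys\le(x-y)r\le\epsilon_1r$. If $s<r$, then $s<|\overline\rho(t)|$, so no clipping occurs and $y=qs$. In this case, (5) gives

$$xr-ys=(x-y)(r+s)+(q-p)rs\le2\epsilon_1r+\epsilon_0r^2.$$

The last bound therefore holds in both cases, and integrating it proves (8). Because $|\rho|\le|\overline\rho|$, the right sides of (7) and (8) are at most the second and first entries, respectively, of the maximum in (3). This proves the error bound.

It remains to check (9). Clearly $\Phi^m\le\Phi^m_{\max}$ and $\Phi^m\le\rho_{\max}^{m-1}\Phi^1$. The zeros of $f'$ split $[-k,k]$ into at most $1+d_f$ intervals. On each of them, $\log f$ is monotone with values in $[-\log\phi,\log f_0]$. Each interval thus contributes at most $\log(f_0\phi)$ to $\Phi^1=\int_{-k}^k|(\log f)'|\,dt$. ∎

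## Appendix C: A Proof of Lemma 1

Put $W=t-\sqrt{\mathrm{snr}}\,X$, so that $f^{(j)}(t)=\mathbb E[K^{(j)}(W)]$ for all $j\ge0$. If $\widetilde W$ is an independent copy of $W$, then

$$(|W|-|\widetilde W|)\big(K(W)-K(\widetilde W)\big)\le0.$$

Taking expectations, as in the usual proof of Chebyshev's association inequality, yields

$$|f'(t)|\le\mathbb E\big[|W|K(W)\big]\le\mathbb E|W|\cdot\mathbb E[K(W)]\le(\sigma+|t|)f(t).$$

Next, as in [3], Jensen's inequality gives $\sqrt{2\pi}f(t)\ge e^{-\mathbb E[W^2]/2}\ge e^{-t^2-\sigma^2}$.

Bayes' rule and $f'(t)=-\mathbb E[WK(W)]$ show that $\rho(Y)=-\mathbb E[Z|Y]$. By the conditional Jensen inequality,

$$c(k)\le\mathbb E\big[Z^2\mathbf 1_{\{|Y|\ge k\}}\big]\le\frac{\mathbb E[Z^2Y^2]}{k^2}=\frac{\sigma^2+3}{k^2},$$

which completes (11). By the Cauchy–Schwarz inequality, the first expectation is also at most $\sqrt{3\,\mathbb P[|Y|\ge k]}$. In the sub-Gaussian case, the Chernoff bound $\mathbb P[|Y|\ge k]\le2e^{-k^2/(2(1+\alpha^2\mathrm{snr}))}$ then gives (12).

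For (13), we follow the argument of Schuster [9], which is also used in [3]. Let $F$ and $F_n$ be the true and empirical distribution functions. Since $\mathbb E[f_n^{(j)}(t)]=\mathbb E[f^{(j)}(t-a_jZ)]$, the bias is at most $a_j\,\mathbb E|Z|\sup|K^{(j+1)}|=\beta_ja_j$, where

$$\beta_0=\frac1{\pi\sqrt e},\qquad\beta_1=\frac1\pi.$$

The centered estimate is $a_j^{-j-1}\int K^{(j)}((t-z)/a_j)\,d(F_n-F)(z)$. Integration by parts therefore gives

$$\sup_t|f_n^{(j)}(t)-f^{(j)}(t)|\le\beta_ja_j+\frac{v_j}{a_j^{j+1}}\sup_z|F_n(z)-F(z)|,$$

where $v_j=\int|K^{(j+1)}|$, so that $v_0^2=2/\pi$ and $v_1^2=8/(\pi e)$.

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10] states that $\mathbb P[\sup|F_n-F|>\lambda]\le2e^{-2n\lambda^2}$ for all $\lambda>0$. Take $\lambda=(1-\beta_j)a_j^{j+2}/v_j$. Then the error of $f_n^{(j)}$ exceeds $a_j$ with probability at most $2\exp(-C_jna_j^{2j+4})$, where

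$$C_0=\pi(1-\beta_0)^2>2,\qquad C_1=\frac{\pi e}{4}(1-\beta_1)^2>0.99.$$

A union bound gives (13). ∎

## Appendix D: A Proof of Theorem 3

Work on the event of Lemma 1. Since $\sigma\le k$, we have $|\rho(t)|\le k+|t|$ and $|\overline\rho(t)|\le\sqrt3\,k+3|t|$. Integration gives

$$\Phi^1\le3k^2,\qquad\Phi^2\le\tfrac{14}{3}k^3,\qquad\Phi^1_{\max}\le(3+2\sqrt3)k^2<7k^2,$$

$$\int_{-k}^k|\rho\,\overline\rho|\,dt\le(5+3\sqrt3)k^3<11k^3.$$

Substitution into (7) and (8) proves (14). Substitution into (6), with $\phi=\sqrt{2\pi}\,e^{k^2+\sigma^2}$ and $a\phi\le\frac12$, proves (15). ∎
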